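# Run-Away Penalty Parameters in Feasible Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

The feasible sequential quadratic programming (SQP) algorithm of Lawrence and Tits treats equality constraints by the one-sided exact penalty of Mayne and Polak, and has a safeguard to keep the penalty parameter from running away to infinity. We ask what happens if it does run away. On a problem with quadratic data, removing the safeguard is shown to cause run-away and convergence to an infeasible point. After two changes in the computation of the step, however, convergence needs no upper control of the parameter at all. Assume regular constraints, bounded iterates, and bounded, uniformly positive definite Hessian approximations. Then, for every sequence of penalty parameters eventually above a finite threshold, all accumulation points are KKT points. Under the usual second order and quasi-Newton conditions, unit steps are eventually taken and convergence is two-step superlinear. The parameters may oscillate, diverge at any speed, or equal $+\infty$, in which case the objective function is never evaluated. For parameters above the threshold we also bound the number of iterations independently of their values. This bound is exponential in the required accuracy, and an example rules out a polynomial one.

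KEY WORDS: Constrained optimization, sequential quadratic programming, exact penalty function, unbounded penalty parameter, superlinear convergence

## 1 INTRODUCTION

Notation. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Superscripts index the components of a vector, and $1/\infty=0$.

We study the problem

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_j(x)=0,\ j=1,\dots,m_e,\qquad g_j(x)\le0,\ j=1,\dots,m_i, \tag{P}$$

with $m_e\ge1$. Let $h_1,\dots,h_m$ be the list $f_1,\dots,f_{m_e},g_1,\dots,g_{m_i}$, and let $v=-\sum_{j=1}^{m_e}f_j$. Mayne and Polak [11] replace (P) by

$$\min_{x\in\mathbb R^n}\ \phi_c(x)\triangleq f_0(x)+c\,v(x)\quad\text{s.t.}\quad h_i(x)\le0,\ i=1,\dots,m. \tag{$\tilde P_c$}$$

On the feasible set of $(\tilde P_c)$, the smooth function $v$ is the $\ell_1$ violation of the equality constraints.

Lawrence and Tits [10] apply the feasible SQP iteration of Panier and Tits [12] to $(\tilde P_{c_k})$. Let $d_k^0$ be the SQP direction, $H_k$ the Hessian approximation, and $\lambda_k$ the multipliers of the linearized $g_j$ in the quadratic program (QP). They compute the vector $\bar\mu_k$ minimizing

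$$\Big\|\nabla f_0(x_{k+1})+\sum_j\lambda_k^j\nabla g_j(x_{k+1})+\sum_j\bar\mu^j\nabla f_j(x_{k+1})\Big\|.$$

With constants $\gamma,M>0$ and $\delta>1$, the parameter is raised to $\max\{\gamma-\min_j\bar\mu_k^j,\ \delta c_k\}$ when

$$c_k+\min_j\bar\mu_k^j<\gamma\qquad\text{and}\qquad c_k\max\{\|d_k^0\|,\|H_kd_k^0\|\}<M. \tag{1}$$

The second test is a safeguard against "run-away", in which $c_k$ and $\lambda_k$ drive each other to infinity. No instance of this is given in [10]. Can it happen, and does convergence really depend on preventing it?

One expects that it does. As $c\to\infty$ the line search loses sight of $f_0$, and near the feasible set it only guarantees steps of order $1/c$. If $c_k$ grows geometrically, such steps are summable. Accordingly, the analyses of the Mayne–Polak scheme in [10, 15], and recently in [14], first show that $c_k$ is eventually constant. The same concern appears in other penalty SQP methods. In [3] an unbounded penalty weight is associated with infeasibility or failure of a constraint qualification, and the flexible penalty functions of [5] relax the acceptance test in order to permit longer steps.

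We show that run-away can occur, and that two changes make it harmless for global convergence and for the asymptotic rate. The first is a fixed bound on $d^0$, a familiar device (see, e.g., [4]). The second is a margin that keeps the iterates from becoming feasible too quickly: a step of length $t$ must satisfy

$$v(x_{k+1})\ge(1-t)v(x_k)+\tfrac12t^2b_k,\qquad b_k\ge\|d_k^0\|^2 .$$

This resembles the lower test in Goldstein's step rule [8]. Its first term implies that $v(x_k)$ can tend to zero only if $\sum t_k=\infty$. Its second term implies that, near the feasible set, a step accepted with any large $c$, even $c=\infty$, decreases one fixed penalty function which the algorithm does not know.

Using a penalty function only in the analysis is the "ghost penalty" idea of Facchinei et al. [6]. The algorithms of Gratton and Toint [9] and Bellavia et al. [1] also do this, and never evaluate the objective. They are first-order methods with AdaGrad step sizes. Their worst-case bound $O(\epsilon^{-2})$ is much better than ours for $c=\infty$, whereas our method converges superlinearly and satisfies the nonlinear inequality constraints at every iterate. We know of no earlier line search SQP method shown to converge globally and superlinearly for arbitrary large penalty parameters.

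Section 2 states the algorithm and Section 3 analyzes it. Section 4 exhibits run-away, shows that neither change can be omitted, and gives the lower bound on the number of iterations. Section 5 concludes.

## 2 ALGORITHM

Let $\Omega$ and $\tilde\Omega$ be the feasible sets of (P) and $(\tilde P_c)$. Three assumptions are in force throughout.

**Assumption 1.** The functions $f_0,h_1,\dots,h_m$ are twice continuously differentiable.

**Assumption 2.** (i) At each $x\in\tilde\Omega$, the gradients of the $h_i$ with $h_i(x)=0$ are linearly independent. (ii) At each $x\in\tilde\Omega\setminus\Omega$ there is $u$ such that $\langle\nabla v(x),u\rangle<0$, and $\langle\nabla h_i(x),u\rangle<0$ whenever $h_i(x)=0$.

**Assumption 3.** The symmetric matrices $H_k$ have their eigenvalues in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.

Assumption 2 is the regularity condition of [14, 15], and is weaker than that of [10]. In [10], Assumption 3 is imposed only when $\{c_k\}$ is bounded. Here it is always imposed.

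Given $x\in\tilde\Omega$ and $H$, put

$$\ell_i(w)=h_i(x)+\langle\nabla h_i(x),w\rangle,\qquad q(w)=\tfrac12\langle w,Hw\rangle+\langle\nabla f_0(x),w\rangle .$$

For $c\in[1,\infty]$, let $\Phi_c=v+f_0/c$. To *minimize the $c$-model* over a polyhedron means to minimize $q(w)+c\langle\nabla v(x),w\rangle$. When $c=\infty$, it means to minimize $q$ among the minimizers of $\langle\nabla v(x),w\rangle$.

**Algorithm A.**

*Parameters.* $\alpha,\beta\in(0,1)$, $\eta>0$, $\Delta>0$, $p\in(1,2]$.

*Data.* $x_0\in\tilde\Omega\setminus\Omega$.

*Step 0: Initialization.* Set $k=0$.

*Step 1: Search arc.* Choose $H_k$ and any $c_k\in[1,\infty]$. The index $k$ is omitted in Steps 1 and 2.

i. Let $d^0$ minimize the $c$-model subject to $\ell_i(d^0)\le0$ for all $i$ and $\|d^0\|_\infty\le\Delta$.

ii. Let $(d^1,\Gamma)$ solve

$$\min\ \tfrac\eta2\|d^1-d^0\|^2+\Gamma\quad\text{s.t.}\quad\langle\nabla\Phi_c(x),d^1\rangle\le\Gamma/c,\quad \ell_i(d^1)\le\Gamma\ \ \forall i. \tag{2}$$

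iii. Set $d=(1-\rho)d^0+\rho d^1$, where

$$\rho=\frac{\|d^0\|^{2.1}}{\|d^0\|^{2.1}+\max\{1/2,\|d^1\|^{2.5}\}}.$$

iv. Set $b=\|d^0\|^2+v(x)^p$. Let $d+\tilde d$ minimize the $c$-model subject to

$$h_i(x+d)+\langle\nabla h_i(x),\tilde d\rangle\le-b\quad\forall i. \tag{3}$$

If there is no solution, or if $\|\tilde d\|>\|d\|$, set $\tilde d=0$.

*Step 2: Arc search.* With $x(t)=x+td+t^2\tilde d$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\Phi_c(x(t))\le\Phi_c(x)+\alpha t\langle\nabla\Phi_c(x),d\rangle, \tag{4}$$

$$h_i(x(t))\le0\quad\forall i, \tag{5}$$

$$v(x(t))\ge(1-t)v(x)+\tfrac12t^2b. \tag{6}$$

*Step 3: Update.* Set $x_{k+1}=x(t_k)$, increase $k$ by one, and return to Step 1. □

The algorithm of [10], with the directions specified in Section 4 of that paper, will be called Algorithm LT. It has no bound $\Delta$ and no test (6), it uses $b=\min\{0.01\|d\|,\|d\|^{2.5}\}$ in (3), and it updates $c_k$ by the rule (1).

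Test (6) needs no additional function evaluations. If $c_k=\infty$ for all $k$, then $f_0$ enters Algorithm A only through its gradient.

## 3 CONVERGENCE ANALYSIS

Fix a compact set $X\subset\tilde\Omega$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the problem, $X$, $\sigma_1$, $\sigma_2$ and the parameters of the algorithm, but **never on $c$**.

We first study one iteration at a point $x\in X$. Functions without an argument are evaluated at $x$, and $t\in(0,1]$ is called *acceptable* if it satisfies (4)–(6). Both (5) and (6) follow from

$$h_i(x(t))\le(1-t)h_i-\tfrac12t^2b\quad\forall i. \tag{7}$$

By Assumption 2(i) and compactness, there is $\theta>0$ with the following property. For each $x\in X$, the matrix $A$ with rows $\nabla h_i^T$, $i\in I\triangleq\{i: h_i(x)\ge-\theta\}$, satisfies

$$\|A^T\mu\|\ge\theta\|\mu\|\quad\forall\mu. \tag{8}$$

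Let $E=-\langle\nabla\Phi_c,d^0\rangle$. Since the zero vector is feasible in Step 1(i), $E\ge0$. For finite $c$, the same comparison gives $cE\ge\frac12\sigma_1\|d^0\|^2$.

LEMMA 3.1. *For all $c\in[1,\infty]$ we have $\rho\le1-\kappa$, $\ell_i(d)\le0$ for all $i$, and*

$$\|d-d^0\|\le C\|d^0\|^2\sqrt{v+1/c},\qquad\langle\nabla\Phi_c,d\rangle\le-\kappa E. \tag{9}$$

*Every $t\in(0,1]$ with $t\le\kappa\|d^0\|^3E$ is acceptable.*

*Proof.* The pair $(d^0,0)$ is feasible for (2), so $\Gamma\le0$. Summing the constraints $\ell_j(d^1)\le\Gamma$ over $j\le m_e$, and then using the first constraint of (2), we get

$$\tfrac\eta2\|d^1-d^0\|^2\le-\Gamma\le v+\langle\nabla v,d^1\rangle\le v+C\|d^1\|/c .$$

Since $d^0$ is bounded, so is $d^1$. Hence $\|d^1-d^0\|^2\le C(v+1/c)$ and

$$\kappa\|d^0\|^3\le\rho\le\min\{C\|d^0\|^2,\,1-\kappa\}.$$

All claims but the last follow.

By (8), there is $u$ with $\|u\|\le1$ and $\ell_i(u)\le-\theta_0$ for all $i$, where $\theta_0>0$ does not depend on $x$. Let $s=\kappa_0E$ and $w=(1-s)d^0+su$, with $\kappa_0>0$ a small constant. Then

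$$\ell_i(w)\le-s\theta_0,\qquad \langle\nabla\Phi_c,w\rangle\le-E/2\le-s\theta_0 .$$

So $(w,-s\theta_0)$ is feasible for (2), with value at most $Cs^2-s\theta_0\le-s\theta_0/2$. It follows that $\Gamma\le-\kappa E$, and Taylor's theorem gives

$$h_i(x(t))\le(1-t)h_i-\kappa t\rho E+Ct^2,\qquad \Phi_c(x(t))\le\Phi_c+t\langle\nabla\Phi_c,d\rangle+Ct^2 .$$

As $b\le C$, both (7) and (4) hold for $t\le\kappa\rho E$. □

PROPOSITION 3.2. *Algorithm A is well defined, and $x_k\in\tilde\Omega\setminus\Omega$ for all $k$.*

*Proof.* Let $x\in\tilde\Omega$ with $v(x)>0$. If $d^0=0$, then $x(t)=x$ and all small $t$ are acceptable. Otherwise $E>0$, by Assumption 2(ii) in the case $c=\infty$, and Lemma 3.1 applies with $X=\{x\}$. By (5) and (6), the new point lies in $\tilde\Omega\setminus\Omega$. □

The next three lemmas concern iterations with

$$0<v(x)\le\bar v,\qquad \bar c\le c\le\infty. \tag{10}$$

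Each holds once $\bar v>0$ is small enough and $\bar c<\infty$ is large enough. Decreasing $\bar v$ or increasing $\bar c$ does not affect constants already obtained.

LEMMA 3.3. *There is a finite $\hat c$ such that, under (10), $d^0$ solves*

$$\min q(w)\quad\text{s.t.}\quad\ell_i(w)=0\ (i\le m_e),\quad\ell_i(w)\le0\ (i>m_e),\quad\|w\|_\infty\le\Delta, \tag{11}$$

*and $D\triangleq-\langle\nabla\phi_{\hat c},d^0\rangle$ satisfies*

$$D\ge\sigma_1\|d^0\|^2+v,\qquad E\ge v/2+D/c,\qquad b\le C\min\{D,\|d^0\|^p\}. \tag{12}$$

*Proof.* Take $\bar v\le\theta$ and $\theta_1>0$ small. Given $a\in\mathbb R^{m_e}$ with $\|a\|_\infty\le\theta_1$, (8) provides $u$ with $\|u\|\le C(\bar v+\theta_1)$ such that $\ell_i(u)=a^i$ for $i\le m_e$, and $\langle\nabla h_i,u\rangle=0$ for the other $i\in I$. This $u$ satisfies all the inequality constraints of (11).

Taking $a=0$ shows that (11) has a solution $w^0$. Let $\psi$ be a multiplier vector for its equality constraints. For every $w$ satisfying its inequality constraints,

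$$q(w)+\sum_{i\le m_e}\psi^i\ell_i(w)\ge q(w^0).$$

The choice $w=u$ gives $\langle\psi,a\rangle\ge-C$ for all the above $a$. Hence $\|\psi\|_\infty\le\hat c-1$ for some constant $\hat c$.

If $w$ is feasible in Step 1(i), then $\sum_{i\le m_e}|\ell_i(w)|=v+\langle\nabla v,w\rangle$. So $w^0$ minimizes the $c$-model there for all $c\in[\hat c-1,\infty]$, and $d^0=w^0$. In particular $\langle\nabla v,d^0\rangle=-v$, so that $v\le C\|d^0\|$.

The first-order optimality condition for $c=\hat c-1$, tested at $w=0$, gives $\langle\nabla\phi_{\hat c-1},d^0\rangle\le-\sigma_1\|d^0\|^2$. This proves the bound on $D$, and the bounds on $b$ follow. Finally $E=(1-\hat c/c)v+D/c$, and we take $\bar c\ge2\hat c$. □

LEMMA 3.4. *Under (10), $\|\tilde d\|\le Cb$, and each $\chi\in\{f_0,h_1,\dots,h_m\}$ satisfies*

$$|\chi(x(t))-\chi-t\langle\nabla\chi,d\rangle|\le Ct^2b,\qquad 0<t\le1. \tag{13}$$

*The step chosen in Step 2 satisfies*

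$$t\ge\min\{1,\ \kappa(v/b+1/c)\}. \tag{14}$$

*Proof.* Suppose first that $\|d^0\|\le\tau$, where $\tau>0$ is a small constant. Write $R_i(s)=h_i(x+s)-\ell_i(s)$. In terms of $w=d+\tilde d$, (3) reads

$$\ell_i(w)\le a^i\triangleq-b-R_i(d),\qquad |a^i|\le Cb .$$

Let $w$ minimize $q$ subject only to those constraints with $i\in I$, the ones with $i\le m_e$ being imposed as equalities. This problem is feasible by (8). For small $\tau$, the bound $\Delta$ and the constraints outside $I$ are inactive at $d^0$, so $d^0$ solves the same problem with $a=0$.

We compare the two problems in the standard way. Let $\mu$ and $\mu^0$ be their multipliers. Then $H(w-d^0)+A^T(\mu-\mu^0)=0$, so $\|\mu-\mu^0\|\le C\|w-d^0\|$. Complementary slackness gives $\langle\mu-\mu^0,A(w-d^0)-a_I\rangle\ge0$, whence

$$\sigma_1\|w-d^0\|^2\le\|\mu-\mu^0\|\,\|a_I\| .$$

Thus $\|w-d^0\|\le Cb$. For small $\tau$, $w$ therefore satisfies the omitted constraints as well.

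By (8), $\mu$ is bounded, so $\mu^i+c\ge0$ for $i\le m_e$ once $\bar c$ is large. Then $w$ solves the subproblem of Step 1(iv) for finite $c$. It does so for $c=\infty$ too, because it makes the first $m_e$ constraints active. By (9) and (12),

$$\|w-d\|\le Cb\le C\|d^0\|^p\le\|d\|$$

for small $\tau$. So $\tilde d=w-d$ is retained.

Now use the identity

$$h_i(x(t))=(1-t)h_i+(t-t^2)\ell_i(d)+t^2\big[h_i(x+d)+\langle\nabla h_i,\tilde d\rangle\big]+\big[R_i(td+t^2\tilde d)-t^2R_i(d)\big].$$

We have $R_i(s)=\frac12\langle s,\nabla^2h_i\,s\rangle+o(\|s\|^2)$ uniformly on $X$, and $\|\tilde d\|\le C\|d^0\|^p$. For small $\tau$, the last bracket is therefore at most $\frac12t^2\|d^0\|^2$. Hence (7) holds for every $t\in(0,1]$.

Estimate (13) follows from $\|\tilde d\|+\|d\|^2\le Cb$. Together with (9), it gives (4) for $t\le\kappa E/b$.

If $\|d^0\|>\tau$, then $b\ge\tau^2$. The bound on $\tilde d$ and (13) are then immediate, and Lemma 3.1 shows again that every $t\le\min\{1,\kappa E/b\}$ is acceptable. In both cases (14) follows from (12). □

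The following lemma is the central step.

LEMMA 3.5. *There is a finite $c^*$ such that, under (10), every acceptable $t$ satisfies*

$$\phi_{c^*}(x(t))\le\phi_{c^*}(x)-\tfrac14tD .$$

*Proof.* Put $F=\phi_{\hat c}(x(t))-\phi_{\hat c}(x)$ and $V=v(x(t))-v(x)$. By (9) and (12), $\langle\nabla\phi_{\hat c},d\rangle\le-D/2$ when $\bar v+1/\bar c$ is small. Test (6) says that $t^2b\le2(V+tv)$. So (13) gives a constant $C_1$ with

$$F-C_1V\le-\tfrac12tD+C_1tv. \tag{15}$$

Let $\varepsilon=1/(c-\hat c)$, so that $\Phi_c=(1-\hat c/c)(v+\varepsilon\phi_{\hat c})$. From (4), (9) and (12) we obtain a constant $\kappa_1$ with

$$\varepsilon F+V\le-\kappa_1tv. \tag{16}$$

Set $K=C_1/\kappa_1$ and $a=(1-K\varepsilon)/(1+C_1\varepsilon)$. If $\bar c$ is large, then $\frac12\le a\le1$. Adding $a$ times (15) to $K+C_1a$ times (16) yields

$$F+KV\le-\tfrac a2tD+(aC_1-K\kappa_1)tv\le-\tfrac14tD .$$

Take $c^*=\hat c+K$. □

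We now fix $\bar v$ and increase $\bar c$ one last time. Write $v_k=v(x_k)$.

LEMMA 3.6. *Suppose that $x_k\in X$ and $c_k\ge\bar c$ for all $k$. Then there is $k_1\le C$ such that $t_k\ge\kappa$ for $k<k_1$, and $v_k\le\bar v$ for $k\ge k_1$.*

*Proof.* Let $v(x)\ge\bar v/2$. A small multiple of the vector in Assumption 2(ii) is strictly feasible in Step 1(i), at $x$ and at nearby points. By compactness, Step 1(i) therefore has a feasible $u$ with $\langle\nabla v,u\rangle\le-\kappa$.

Comparing $d^0$ with $u$ gives $E\ge\kappa-C/c$. For large $\bar c$, both $E$ and $\|d^0\|$ are thus bounded away from zero, and so is the step, by Lemma 3.1. Then (4) gives $v_{k+1}-v_k\le-\kappa+C/c\le-\kappa/2$.

At every iteration, (4) also gives $v_{k+1}-v_k\le C/c\le\bar v/2$. So the set $\{v\le\bar v\}$ is reached in at most $C$ iterations and is never left. □

The main result follows.

THEOREM 3.7. *For each compact $X\subset\tilde\Omega$ there is $\bar c<\infty$ with the following property. If $x_k\in X$ and $c_k\in[\bar c,\infty]$ for all large $k$, then $v_k\to0$, $d_k^0\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (P). In particular, this holds whenever $\{x_k\}$ is bounded and $c_k\to\infty$.*

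*Proof.* By Lemma 3.6, after discarding finitely many iterations we may assume (10) for all $k$. Lemma 3.5 gives

$$\sum_kt_kD_k\le C. \tag{17}$$

Since $t_k\ge\kappa v_k$ by (14), and $D_k\ge v_k$, it follows that $v_k\to0$. On the other hand, $v_k>0$ and $v_{k+1}\ge(1-t_k)v_k$. If $\sum t_k$ were finite, $v_k$ would stay bounded away from zero. Therefore

$$\sum_kt_k=\infty. \tag{18}$$

Let $x^*$ be an accumulation point. Suppose that $x_k\to x^*$ and $D_k\to0$ along some subsequence. Then $d_k^0\to0$ along it, so the bound $\Delta$ and the constraints outside $I$ are eventually inactive. The multipliers of (11) are bounded by (8). Passing to the limit in the optimality conditions of (11) shows that $x^*$ is a KKT point.

So if $x^*$ is not a KKT point, there is a ball $B$ centered at $x^*$ such that $D_k$ is bounded away from zero when $x_k\in B$. By (17), $\sum_{x_k\in B}t_k<\infty$. Since $\|x_{k+1}-x_k\|\le Ct_k$, the steps starting in $B$ have finite total length. After a sufficiently late visit to the concentric ball of half the radius, the sequence cannot leave $B$. Then $\sum t_k<\infty$, contradicting (18).

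Finally, let a subsequence converge to $x^*$, with KKT multipliers $\mu^*$ for the $h_i$. Along it, the constraints of (11) give

$$\sigma_1\|d_k^0\|^2\le D_k=\sum_i\mu^{*,i}\langle\nabla h_i(x_k),d_k^0\rangle+o(1)\le-\sum_i\mu^{*,i}h_i(x_k)+o(1)\to0 .$$

Hence $d^0_k\to0$. □

REMARK 3.1. If $c_k=\infty$ for all $k$, then $v_k$ is nonincreasing by (4). Boundedness of the iterates is then automatic when $\{x\in\tilde\Omega:v(x)\le v_0\}$ is bounded.

The next result shows that the number of iterations does not grow without bound as the penalty parameters do. For $\epsilon\in(0,1)$, let $N(\epsilon)$ be the first $k$ with $\|d_k^0\|^2+v_k\le\epsilon^2$.

THEOREM 3.8. *If $x_k\in X$ and $c_k\in[\bar c,\infty]$ for all $k$, then*

$$N(\epsilon)\le\min\Big\{C\epsilon^{-2}\sup_kc_k,\ \ \frac{\exp(C\epsilon^{-2})}{v(x_0)}\Big\}.$$

*Proof.* Write $N=N(\epsilon)$ and $T=\sum_{k<N}t_k$. Lemma 3.6, (12) and (17) give $T\le C\epsilon^{-2}$. Lemma 3.6 and (14) give $t_k\ge\kappa(v_k+1/c_k)$ for all $k$. This proves the first bound.

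Let $k<N$. If $t_k\le\beta$, then (6) gives $v_{k+1}\ge e^{-t_k/(1-\beta)}v_k$. If $t_k=1$, it gives $v_{k+1}\ge b_k/2\ge\kappa\epsilon^4$. Hence $v_k\ge\kappa v_0\epsilon^4e^{-T/(1-\beta)}$ for $k\le N$. The second bound now follows from $N\le T/\min_{k<N}t_k$. □

We turn to the rate of convergence. Let $x^*$ be an accumulation point satisfying the second order sufficiency conditions for (P), with strict complementary slackness for the $g_j$. Let $W$ be the Hessian of the Lagrangian of (P) at $x^*$, and let $J=\{i:h_i(x^*)=0\}$. Let $A_k$ have rows $\nabla h_i(x_k)^T$, $i\in J$, and let $P_k$ be the orthogonal projector onto its null space.

**Assumption 4.** One of the following holds:

(a) $p<2$ and $\|P_k(H_k-W)P_kd_k^0\|=o(\|d_k^0\|)$;

(b) $\|P_k(H_k-W)d_k^0\|=o(\|d_k^0\|)$.

By (9), the condition on $H_k$ in (a) is equivalent to the one in [10]. The condition in (b) is that of Boggs, Tolle and Wang [2].

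THEOREM 3.9. *Under the hypotheses of Theorem 3.7, let $x^*$ be as above and let Assumption 4 hold. Then $x_k\to x^*$, and $t_k=1$ for all large $k$. Convergence is two-step superlinear in case (a) and Q-superlinear in case (b). It is Q-quadratic if $p=2$, the second derivatives are locally Lipschitz, and $\|P_k(H_k-W)d_k^0\|=O(\|d_k^0\|^2)$.*

*Proof.* Linear independence, second order sufficiency and strict complementarity make $x^*$ an isolated KKT point [7]. The set of accumulation points is connected, because $\{x_k\}$ is bounded and $x_{k+1}-x_k\to0$. By Theorem 3.7, $x_k\to x^*$.

Put $e_k=x_k-x^*$ and $r_k=\|h_J(x_k)\|$, and take $k$ large. The multipliers of (11) converge to those of $x^*$. By strict complementarity,

$$h_J(x_k)+A_kd_k^0=0,\qquad P_k(H_kd_k^0+\nabla f_0(x_k))=0 .$$

Expanding $h_J$ and the gradient of the Lagrangian gives

$$A_k(e_k+d_k^0)=O(\|e_k\|^2),\qquad P_k(H_kd_k^0+We_k)=o(\|e_k\|).$$

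The maps $w\mapsto(A_kw,P_kH_kw)$ and $w\mapsto(A_kw,P_kWw)$ are uniformly bounded below, by Assumption 3 and second order sufficiency respectively. Hence $\|d_k^0\|$ and $\|e_k\|$ are of the same order, and

$$\|e_k+d_k^0\|\le C\|P_k(H_k-W)d_k^0\|+o(\|e_k\|)\le C_2r_k+o(\|e_k\|). \tag{19}$$

Here $C_2=0$ in case (b), and in case (a) we used $\|d_k^0-P_kd_k^0\|\le Cr_k$.

By (9) and Lemma 3.4, $x_{k+1}-x_k=t_kd_k^0+O(t_kb_k)$. By (12), $b_k=o(\|e_k\|)$. Thus

$$\|e_{k+1}\|\le(1-t_k)\|e_k\|+t_k\big(C_2r_k+o(\|e_k\|)\big),\qquad r_{k+1}\le(1-t_k)r_k+Ct_kb_k. \tag{20}$$

To show that unit steps are taken, we prove that $\|e_k\|^2=o(v_k)$. Let

$$n_k=\|e_k\|+\frac{8C_2}{1-\beta}\,r_k,\qquad \xi_k=\frac{n_k}{\sqrt{v_k}} .$$

By (20), $n_{k+1}\le\big(1-t_k+\frac{1-\beta}4t_k\big)n_k$. Using the first term of (6) when $t_k\le\beta$, and the second term of (6) with (20) when $t_k=1$, we get

$$\xi_{k+1}\le\begin{cases}(1-t_k/4)\,\xi_k,&t_k\le\beta,\\[2pt] \big(C_2r_k+o(\|e_k\|)\big)\big/\sqrt{b_k/2},&t_k=1.\end{cases} \tag{21}$$

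The second expression is bounded, so $\{\xi_k\}$ is bounded. Then $b_k=O(v_k)$, and (14) gives $t_k\ge\underline t>0$. From (6) and (20),

$$r_{k+1}/v_{k+1}\le\max\{r_k/v_k,\ 2C/\underline t\},$$

so $r_k=O(v_k)$. In case (a) this gives $r_k/\sqrt{b_k}=O(v_k^{1-p/2})\to0$.

In both cases, then, the second expression in (21) tends to zero, while the first contracts by the factor $1-\underline t/4$ at least. Therefore $\xi_k\to0$ and $b_k=o(v_k)$. By (14), $t_k=1$ for large $k$.

Now (20) reads $\|e_{k+1}\|\le C_2r_k+o(\|e_k\|)$ and $r_{k+1}=o(\|e_k\|)$. So $\|e_{k+2}\|=o(\|e_k\|)$, and $\|e_{k+1}\|=o(\|e_k\|)$ in case (b). Under the last hypotheses of the theorem, $b_k$ and both terms in the middle of (19) are $O(\|e_k\|^2)$, which gives the quadratic rate. □

## 4 EXAMPLES

Throughout this section $x=(y,z)\in\mathbb R^2$, $H_k$ is the identity, and $\alpha=0.1$, $\beta=0.5$, $\eta=0.1$, $\gamma=1$, $\delta=2$, which are the values used in [10].

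The first problem seeks the point of a parabola nearest to the origin, in the presence of an elliptical obstacle:

$$\min\ \tfrac12(y^2+z^2)\quad\text{s.t.}\quad f_1=z-30y^2-1=0,\quad g_1=1-885y^2-(3z-5)^2\le0. \tag{22}$$

If $g_1\ge0$, then $z\ge4/3$ and $30y^2<1/3$, so $f_1>0$. Thus $g_1$ is never active on $\tilde\Omega$. Since $\nabla f_1\neq0$, the regularity assumption of [10] holds. The only KKT point is $(0,1)$.

PROPOSITION 4.1. *Apply Algorithm LT to (22) without the second test in (1). If $x_0$ is close enough to the origin and $c_0y_0^2\ge1/10$, then $c_k\to\infty$ and $x_k$ converges to a point outside $\Omega$ at which no constraint is active and $\nabla v\ne0$.*

*Proof.* Consider one iteration with $cy^2\ge1/10$. Terms $o(1)$ tend to zero as $x\to0$, uniformly in such $c$. A subscript $+$ marks the next iterate.

*The direction.* The linearized constraints are

$$w_z-60yw_y\le v,\qquad w_z-ayw_y\le B,$$

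where $v=1+o(1)$, $a=295/(5-3z)=59+o(1)$, and $B=-g_1/(30-18z)=4/5+o(1)$. The second is active on the line $w=(-\zeta/y,\ B-a\zeta)$, $\zeta\in\mathbb R$. On this line the first reads $\zeta\le\zeta_1=1/5+o(1)$, and the $c$-model has its unconstrained minimum at $\zeta_2=cy^2(1+o(1))$.

Take $\zeta=\min\{\zeta_1,\zeta_2\}$. The multipliers $\psi\ge0$ and $\Lambda\in\mathbb R$ of the two constraints satisfy

$$c-\psi=\Lambda+w_z+z,\qquad 60(c-\psi)-a\Lambda=\zeta/y^2-1 .$$

Hence $(60-a)\Lambda=\zeta/y^2+O(1)>0$, so this $w$ is $d^0$. Up to $o(1)$, we have $\zeta\in[1/10,1/5]$ and $E=4/5+\zeta$.

Since the linearization of $g_1$ is active at $d^0$, (2) gives

$$\tfrac\eta2\|d^1-d^0\|^2\le-\Gamma\le\|\nabla g_1\|\,\|d^1-d^0\| .$$

So $d^1-d^0$ is bounded, while $\|d^0\|$ is of order $1/|y|$. Therefore $\rho=O(|y|^{0.4})$ and $d=d^0+o(1)$.

Suppose that the solution in Step 1(iv) had $\|\tilde d\|\le\|d\|$. We have $f_1(x+d)=-(30+o(1))d_y^2$ and $g_1(x+d)=-(885+o(1))d_y^2$, so both constraints (3) would be inactive. Then $d+\tilde d=-\nabla\phi_c$, whose norm is at least $c-|z|>2\|d\|$. This is impossible, so $\tilde d$ is set to zero.

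*The step.* As $\phi_c$ is quadratic, (4) holds exactly for $t\le\bar t$, where $\bar t=(0.03+o(1))Ey^2/\zeta^2$. Such steps have length $O(|y|)$ and satisfy (5). Thus $t=\vartheta\bar t$ with $\vartheta\in(1/2,1]$, and

$$y_+=(1-s)y,\qquad s=0.03\,\vartheta E/\zeta+o(1)\in[0.07,0.28],\qquad -Cy^2\le z_+-z<0. \tag{23}$$

*The update.* We claim that $c_+y_+^2\ge1/10$. If $\zeta_2>\zeta_1$, then $cy^2\ge1/5+o(1)$, and the claim follows from $0.72^2>1/2$.

Otherwise $\psi=0$, $cy^2=\zeta+o(1)$ and $\Lambda=c-d_z^0-z$. The least squares estimate satisfies

$$-\bar\mu=\Lambda\,\frac{5-3z_+}{5-3z}\cdot\frac{1+60a_+y_+^2}{1+3600y_+^2}+o(1)\ \ge\ \Lambda\big(1-(60+o(1))y_+^2\big)+o(1).$$

Since $d_z^0=E-60\zeta+o(1)$, (23) gives

$$c+\bar\mu\le E-60\zeta s(2-s)+o(1)\le(1-0.9\cdot1.72)E+o(1)<0 .$$

So the first test in (1) is passed, $c_+\ge2c$, and the claim follows again.

By induction, if $x_0$ is close enough to the origin, then $|y_k|\le0.93^k|y_0|$, $|z_k-z_0|\le Cy_0^2$ and $c_k\ge1/(10y_k^2)$ for all $k$. The iterates converge to a point $(0,z^*)$ with $z^*$ near zero. □

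REMARK 4.1. The failure comes from long directions near a point where two constraint gradients are parallel, much as in Powell's example for Newton's method [13]. Test (6) does not cure it. In Algorithm A without the bound $\Delta$ we have $b=(1+o(1))d_y^2$, so $\tilde d$ is still discarded. Also (6) holds, because $v(x+td)\ge(1-t)v+30t^2d_y^2$. The same $c_k$ then produce the same iterates, so Theorem 3.7 is false without $\Delta$.

In the remaining examples the only constraint is $f_1=z=0$, and we take $c_k=\infty$, $\Delta=2$ and $z_0=-1$. The objective is a function $f_0(y)$, with $|f_0'|\le2$ at the iterates. Since $v_k\le1$, the subproblems give

$$d^0=(-f_0',\,-z),\qquad d^1=(-f_0',\,0),\qquad d=(-f_0',\,-(1-\rho)z),$$

and $\tilde d=(0,-b-\rho z)$ unless it is discarded.

PROPOSITION 4.2. *(i) If $f_0=y^2$, $y_0=1$ and test (6) is omitted, then the iterates accumulate at the non-KKT points $(\pm1,0)$. (ii) If $f_0=y^4/4$ and $y_0=1/2$, then Algorithm A has $N(\epsilon)\ge\exp(\kappa\epsilon^{-2/3})$ for small $\epsilon$.*

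*Proof.* (i) When $|y|=1$ we have $|b+\rho z|\ge3>\|d\|$, so $\tilde d$ is discarded. The unit step satisfies (4) and (5), and leads to $(-y,\rho z)$ with $\rho\le1-\kappa$.

(ii) Let $T_k=\sum_{i<k}t_i$. From $y_{k+1}=y_k(1-t_ky_k^2)$ we get $y_{k+1}^{-2}\le y_k^{-2}+4t_k$. Hence

$$\|d_k^0\|\ge y_k^3\ge\tfrac18(1+T_k)^{-3/2}.$$

Test (4) gives $v_{k+1}\le(1-\kappa t_k)v_k$, so $v_k\le e^{-\kappa T_k}$. Since $v_{k+1}\le v_k$, test (6) gives $t_k\le2v_k/b_k$. With a smaller $\kappa$, it follows that $t_k\le Ce^{-\kappa T_k}$.

The increments of $e^{\kappa T_k}$ are therefore bounded, and $T_k=O(\log k)$. Thus $\|d_k^0\|\ge\kappa(\log k)^{-3/2}$ for $k\ge2$. □

## 5 CONCLUSION

The run-away anticipated in [10] does occur when the safeguard is removed, and it can make the algorithm fail. The failure can be avoided without restraining the penalty parameter. Once the SQP direction is bounded and the iterates keep a margin from the equality constraints, global and superlinear convergence hold, under the assumptions of Section 3, for every sufficiently large choice of parameters. This includes $c=\infty$, where the constraint violation alone serves as the merit function.

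Keeping $c_k$ moderate still matters for efficiency. Bounded parameters above the threshold give $O(\epsilon^{-2})$ iterations, while $c=\infty$ can require exponentially many at a degenerate minimizer. We have not determined the exact exponent between those of Theorem 3.8 and Proposition 4.2, and we have not tested Algorithm A numerically.
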